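\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\sign}{\operatorname{sign}}

\title[Extreme volumes for nested copulas]{Extreme values of the mass distribution associated with nested copulas: a depth hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Substituting copulas into one another along a tree, with each variable used once, always produces a quasi-copula, but not always a copula. For every dimension $d\ge3$ and every bound $h\geq 2$ on the depth of the tree, we determine the most negative and the most positive box volume of such a function up to absolute constant factors. For fixed $h$ both are of order $2^dd^{-\alpha}(\ln d)^{\alpha-1}$, where $\alpha=1,\frac23,\frac47,\frac8{15},\ldots$ for $h=2,3,4,5,\ldots$. The order $2^d/\sqrt d$ of unrestricted quasi-copulas is reached exactly when $h\ge\log_2\ln d-O(1)$. We also show that, for fixed $h$ and $d\to\infty$, some nest of Archimedean copulas of depth $h+1$ has uniform distance at least $\frac12-o(1)$ from every mixture of nests of copulas of depth at most $h$.
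\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

By Sklar's theorem, a model for the dependence in a random vector is a copula; see \cite{Nel06}. Families of bivariate and of exchangeable copulas are plentiful, and a standard way to obtain more flexible models is to substitute them into one another, as in $C_0(C_1(u_1,u_2),C_2(u_3,u_4,u_5))$. The nested Archimedean copulas \cite{Joe97,McN08} are the best known instance. In general the result of such a substitution is not a distribution function \cite{GQR95}, and much work has gone into conditions under which it is one. It is always a quasi-copula, however. Nesting is therefore a natural source of quasi-copulas, and we ask how far from the copulas it can lead. We first recall the definitions.

A function $Q:[0,1]^d\to[0,1]$ is a \emph{$d$-quasi-copula} if it has the following properties:
\begin{enumerate}
\item[(BC)] $Q(u)=0$ if some $u_i=0$, and $Q(u)=u_i$ if $u_j=1$ for all $j\ne i$.
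\item[(MC)] $Q$ is nondecreasing in each variable.
\item[(LC)] $|Q(u)-Q(u')|\le\sum_i|u_i-u_i'|$ for all $u,u'$.
\end{enumerate}
Let $\cB=\prod_{i=1}^d[a_i,b_i]\subseteq[0,1]^d$ be a box. For $\xi\in\{0,1\}^d$ let $x_\xi$ be the vertex whose $i$-th coordinate is $a_i$ if $\xi_i=0$ and $b_i$ if $\xi_i=1$. Put $\sign(\xi)=(-1)^{d-\sum_i\xi_i}$. The \textbf{$Q$-volume} of $\cB$ is
\[
V_Q(\cB)=\sum_{\xi\in\{0,1\}^d}\sign(\xi)\,Q(x_\xi).
\]
Copulas are the quasi-copulas for which all volumes are nonnegative. A quasi-copula is \emph{supermodular} if $Q(u\vee u')+Q(u\wedge u')\ge Q(u)+Q(u')$ for all $u,u'$. Every copula is supermodular.

A \textbf{nest} is a rooted tree with $d$ leaves, labelled bijectively by $1,\ldots,d$, in which every inner node $v$ has some number $m\ge2$ of children $v_1,\ldots,v_m$ and carries an $m$-quasi-copula $C_v$. The value of the leaf $i$ is $u_i$, and the value of an inner node is
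\[
X_v=C_v(X_{v_1},\ldots,X_{v_m}).
\]
We identify the nest with the value of its root, which satisfies (BC), (MC) and (LC) by induction. The \emph{depth} is the largest number of inner nodes on a path from the root to a leaf. Let $\cN_{d,h}$ be the class of nests of depth at most $h$ in which all $C_v$ are copulas. Let $\cS_{d,h}$ be the larger class in which they are supermodular quasi-copulas. Then
\[
\{d\text{-copulas}\}=\cN_{d,1}\subseteq\cN_{d,2}\subseteq\cN_{d,3}\subseteq\cdots\subseteq\{d\text{-quasi-copulas}\}.
\]

Open Problem 5 of the survey \cite{AMD20} asks for the extreme values of $V_Q(\cB)$ over all quasi-copulas and boxes. Bel\v sak, Omladi\v c, Vuk and Zalar \cite{BOVZ} computed them by linear programming for $d\le17$, observed exponential growth, and proposed to study classes lying between copulas and quasi-copulas. Omladi\v c, Vuk and Zalar later solved the unrestricted problem \cite{OVZ1} and treated \cite{OVZ2} the $k$-increasing quasi-copulas of \cite{AMD17}. Our proofs do not use these results, and we know of no earlier solution for nests.

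In this paper we solve the problem for $\cN_{d,h}$ and $\cS_{d,h}$ up to absolute constant factors, for all $d\ge3$ and $h\ge2$ at once. Two levels of nesting already create negative mass of order $2^d/d$. Each further level changes the power of $d$, and about $\log_2\ln d$ levels are necessary and sufficient to match arbitrary quasi-copulas up to a constant factor. The hierarchy is also visible in the values of the functions: for fixed $h$ and $d\to\infty$, depth $h+1$ cannot be approximated by depth $h$ with uniform error below $\frac12-o(1)$.

Our constructions add up many variables while keeping each partial sum only in a window around its mean. This idea is known from circuits for the majority function; see \cite{KP19}. The exponents $1,\frac23,\frac47,\ldots$ arise from a similar recursion in batched bandit problems \cite{PRCS16}. The main work lies in the matching upper bound, which has to hold for all trees, all copulas and all boxes.

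The paper is organized as follows. In Section \ref{sec:volumes} we determine the extreme volumes (Theorem \ref{main} and Table \ref{tab}). In Section \ref{sec:distance} we separate the depths in the uniform distance (Theorem \ref{main-v2}) and close with some remarks.

\section{Solution to the problem for nests of any depth}
\label{sec:volumes}

For a class $\cF$ of $d$-quasi-copulas let
\[
V^+(\cF)=\sup V_Q(\cB),\qquad V^-(\cF)=-\inf V_Q(\cB),
\]
where $Q$ runs over $\cF$ and $\cB$ over all boxes. For $d\ge3$ and $h\ge2$ put
\begin{equation}
\label{def:omega}
\lambda=\Big(\frac d{\ln d}\Big)^{1/(2^h-2)},\qquad \omega=\lambda\sqrt{d\ln(e\lambda)}.
\end{equation}
Since $1\le\lambda\le\sqrt{d/\ln d}$, we have $\sqrt d\le\omega\le\sqrt2\,d$. Our first main result is the following.

\begin{theorem}
\label{main}
There is an absolute constant $K$ such that, for all $d\ge3$, all $h\ge2$ and either choice of the sign,
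\[
\frac1K\cdot\frac{2^d}{\omega}\le V^\pm(\cN_{d,h})\le V^\pm(\cS_{d,h})\le K\cdot\frac{2^d}\omega .
\]
\end{theorem}

\begin{corollary}
\label{cor}
The following hold as $d\to\infty$.
\begin{enumerate}
\item For fixed $h\ge2$, the order of $V^\pm(\cN_{d,h})$ is $2^dd^{-\alpha}(\ln d)^{\alpha-1}$, where $\alpha=2^{h-2}/(2^{h-1}-1)$.
\item The extreme volumes of nests of bivariate copulas, with no bound on the depth, are of order $2^d/\sqrt d$. So are those of all quasi-copulas.
\item For $h=h(d)\ge2$, the order of $V^\pm(\cN_{d,h})$ is $2^d/\sqrt d$ if and only if $h\ge\log_2\ln d-O(1)$.
\end{enumerate}
\end{corollary}

\begin{table}[h]
\caption{Order of $2^{-d}V^\pm(\cN_{d,h})$.}
\label{tab}
{\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
$h=2$ & $h=3$ & $h=4$ & $h\ge\log_2\ln d$\\
\hline
$d^{-1}$ & $d^{-2/3}(\ln d)^{-1/3}$ & $d^{-4/7}(\ln d)^{-3/7}$ & $d^{-1/2}$\\
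\hline
\end{tabular}}
\end{table}

We begin with an example that shows how large volumes arise at depth two.

\begin{ex}
\label{ex:root}
Let $\zeta:[0,1]\to\mathbb R$ be $1$-Lipschitz with $\zeta(0)=\zeta(1)=0$. The function
\[
C_\zeta(y,z)=yz-\zeta(y)\min\{z,1-z\}
\]
is a copula, since it satisfies (BC) and has density $1\mp\zeta'(y)\ge0$. Let $n=d-2$, let $Y$ be a nest in $u_1,\ldots,u_n$, and let $W(y,z)=\max\{y+z-1,0\}$. Define
\[
Q=C_\zeta\big(Y,W(u_{d-1},u_d)\big).
\]
The copula $W$ takes the values $1,\frac12,\frac12,0$ at the vertices of $[\frac12,1]^2$, and $C_\zeta(y,1)-2C_\zeta(y,\frac12)=\zeta(y)$. Hence, for an $n$-box $\cB'$ with vertices $x_\xi$,
\begin{equation}
\label{eq:root}
V_Q\big(\cB'\times[\tfrac12,1]^2\big)=\sum_{\xi\in\{0,1\}^n}\sign(\xi)\,\zeta\big(Y(x_\xi)\big).
\end{equation}
Replacing $\zeta$ by $-\zeta$ changes the sign of this volume.

Now let $n$ be even, let $U$ be uniform on $[0,1]$, and let $Y$ be the copula of $(U+i/n \bmod 1)_{i=1}^n$. On $\cB'=[1-\frac1n,1]^n$ we have $Y(x_\xi)=1-j/n$, where $j$ is the number of zeros of $\xi$. Take $\zeta$ piecewise linear, with $\zeta(1-j/n)$ equal to $0$ for even $j$ and to $1/n$ for odd $j$. Then $Q\in\cN_{d,2}$ and the volume \eqref{eq:root} equals $-2^{d-3}/(d-2)$.\hfill$\blacksquare$
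\end{ex}

We will use two classical inequalities for independent random bits $\xi_i$. Harris's inequality \cite{Har60} states that $\EE[FG]\le\EE F\cdot\EE G$ if $F$ is nondecreasing and $G$ is nonincreasing in every bit. Hoeffding's inequality \cite{Hoe63} states that
\[
\PP\Big(\sum_i\alpha_i(\xi_i-\EE\xi_i)\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_i\alpha_i^2\Big)\qquad(t>0).
\]

\subsection{The upper bound}
\label{subsec:upper}

Fix $Q\in\cS_{d,h}$ and a box $\cB$. We evaluate the nest at $x_\xi$, so that every $X_v$ becomes a nondecreasing function of $\xi$. Let $\xi$ be uniform on $\{0,1\}^d$ and put
\[
Z=Q(x_\xi),\qquad\delta=2^{-d}|V_Q(\cB)|=\big|\EE[\sign(\xi)Z]\big|.
\]
We write $\Delta_iF=F|_{\xi_i=1}-F|_{\xi_i=0}$. For a node $v$, let $S_v$ be the set of leaves of its subtree and let $s_v=|S_v|$. If $v$ is not the root, we denote its parent by $v'$. By (MC) and (LC),
\begin{equation}
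\label{eq:contract}
0\le\Delta_iZ\le\Delta_iX_{v'}\le\Delta_iX_v\qquad(i\in S_v).
\end{equation}
Let $D_v\in[0,1]$ be the amount by which $X_{v'}$ grows when the argument $X_v$ of $C_{v'}$ is replaced by $1$, and let $\beta_v=\EE D_v$. Note that $\Delta_iD_v=-\Delta_iX_{v'}$ for $i\in S_v$.

Supermodularity enters only through the next lemma.

\begin{lemma}
\label{lem:budget}
\begin{enumerate}
\item For $i\in S_v$, the function $\Delta_iX_{v'}$ is nondecreasing in every $\xi_j$ with $j\notin S_v$.
\item If $v_1,\ldots,v_m$ are the children of a node, then $D_{v_1}+\cdots+D_{v_m}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The increments of a supermodular function $C$ in one argument are nondecreasing in the other arguments. This gives (1). It also gives
\begin{multline*}
C(y_1,\ldots,y_{k-1},1,y_{k+1},\ldots,y_m)-C(y)\\
\le C(1,\ldots,1,1,y_{k+1},\ldots,y_m)-C(1,\ldots,1,y_k,y_{k+1},\ldots,y_m).
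\end{multline*}
The right sides add up to $1-C(y)\le1$, which proves (2).
\end{proof}

The second lemma contains the standard bound for monotone functions. It also shows that in the cases that matter, most variables lie below a single child of the root.

\begin{lemma}
\label{lem:bessel}
\begin{enumerate}
\item If $F:\{0,1\}^m\to[0,1]$ is nondecreasing, then $|\EE[\sign(\xi)F]|\le1/(2\sqrt m)$.
\item If $s_v\le3d/4$ for every child $v$ of the root, then $\delta\le\sqrt2/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon_i=2\xi_i-1$. Summing over $\xi_i$ first, we get
\[
|\EE[\sign(\xi)F]|\le\tfrac12\EE\Delta_iF=\EE[\varepsilon_iF]
\]
for every $i$. The $\varepsilon_i$ are orthonormal with mean zero, and $F$ has variance at most $\frac14$. So (1) follows from Bessel's inequality.

In (2), at least $d^2/8$ pairs $\{i,j\}$ of leaves lie below different children of the root. For each of them $\Delta_i\Delta_jZ\ge0$ by Lemma \ref{lem:budget}(1), so $\delta\le\frac14\EE\Delta_i\Delta_jZ=\EE[\varepsilon_i\varepsilon_jZ]$. Bessel's inequality gives $\delta^2d^2/8\le\frac14$.
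\end{proof}

Define $f(0)=0$ and
\[
f(s)=\min\Big\{s,\sqrt{s\ln(ed/s)}\Big\}\qquad(1\le s\le d).
\]
Both $f(s)$ and $s/f(s)$ are nondecreasing on $[1,d]$, and $\sqrt s\le f(s)\le\sqrt d$. The next proposition is the key step. It says that $\beta_v$ can be much smaller than $\delta f(s_v)$ only for few nodes.

\begin{proposition}
\label{prop:key}
Let $v_1,\ldots,v_N$ be nodes such that the sets $S_{v_k}$ are pairwise disjoint and $\sum_ks_{v_k}\le d/2$. Then
\[
\delta\le4\max_k\frac{\beta_{v_k}}{f(s_{v_k})}+\frac1{\sqrt d}\exp\Big(-\frac1{10}\sum_k\sqrt{s_{v_k}/d}\Big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} Fix a node $v$ other than the root and write $s=s_v$. We construct a leaf $i\in S_v$ and a nondecreasing $[0,1]$-valued function $\Theta$ of the bits in $S_v\setminus\{i\}$ such that
\begin{equation}
\label{eq:mark}
\EE\Theta\ge\frac1{10}\sqrt{\frac sd},\qquad
\frac12\EE[\Theta\,\Delta_iX_{v'}]\le\frac{4\beta_v}{f(s)}\,\EE\Theta .
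\end{equation}

Let $P(j)=2^{1-s}\binom{s-1}j$, $j_0=\lfloor s/2\rfloor$ and $\rho=(2ed)^{-1/2}$. The sequence $P(j)$ is nonincreasing for $j\ge j_0$, and the usual estimate of the central binomial coefficient gives $P(j_0)\ge(2s)^{-1/2}$. For $1\le k\le s/4$,
\[
\frac{P(j_0+k)}{P(j_0+k-1)}=\frac{s-j_0-k}{j_0+k}\ge\frac{1-2k/s}{1+2k/s}\ge e^{-6k/s}.
\]
Hence, for all integers $0\le k\le f(s)/4$,
\begin{equation}
\label{eq:binom}
P(j_0+k)\ge(2s)^{-1/2}e^{-6k^2/s}\ge(2s)^{-1/2}\Big(\frac s{ed}\Big)^{3/8}\ge\rho .
\end{equation}
Put $\theta(j)=0$ for $j<j_0$ and $\theta(j)=\min\{1,\rho/P(j)\}$ for $j_0\le j\le s-1$. This sequence is nondecreasing. For $i\in S_v$ let $\Theta^{(i)}=\theta\big(\sum_{l\in S_v\setminus\{i\}}\xi_l\big)$. By \eqref{eq:binom},
\begin{equation}
\label{eq:mean}
\EE\Theta^{(i)}=\sum_{j\ge j_0}\min\{P(j),\rho\}\ge\frac{\rho f(s)}4\ge\frac1{10}\sqrt{\frac sd}.
\end{equation}

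Let $\varphi(j)$ be the expectation of $D_v$ given that exactly $j$ bits in $S_v$ equal $1$. Choose $i\in S_v$ uniformly, and condition on exactly $j$ of the other bits in $S_v$ being $1$. Setting $\xi_i=0$ or $\xi_i=1$ then gives a uniform configuration with $j$ or $j+1$ ones in $S_v$. So the conditional mean of $\Delta_iX_{v'}=-\Delta_iD_v$ is $\varphi(j)-\varphi(j+1)$. In particular, the nonnegative sequence $\varphi$ is nonincreasing. With probability at least $\frac12$ there are at most $j_0$ ones in $S_v$, so $\varphi(j_0)\le2\beta_v$. Therefore
\[
\frac1s\sum_{i\in S_v}\EE[\Theta^{(i)}\Delta_iX_{v'}]
=\sum_{j=j_0}^{s-1}\theta(j)P(j)\big(\varphi(j)-\varphi(j+1)\big)\le2\rho\beta_v .
\]
Choose $i$ for which the summand on the left is at most the average, and let $\Theta=\Theta^{(i)}$. Then \eqref{eq:mark} follows from \eqref{eq:mean}.

\textbf{Step 2.} Let $i_k$ and $\Theta_k$ be given by Step 1 for $v_k$, and let $\pi_k=\EE\Theta_k$. We insert the identity
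\[
1=\sum_{k=1}^N\Theta_kG_k+G_{N+1},\qquad G_k=\prod_{l<k}(1-\Theta_l),
\]
into $\EE[\sign(\xi)Z]$. The product $\Theta_kG_k$ does not depend on $\xi_{i_k}$. Summing over this bit and using \eqref{eq:contract}, we obtain
\[
\big|\EE[\sign(\xi)Z\,\Theta_kG_k]\big|\le\tfrac12\EE\big[\Theta_kG_k\,\Delta_{i_k}X_{v_k'}\big].
\]
Fix the bits in $S_{v_k}$. In the remaining bits, $\Theta_k$ is constant, $G_k$ is nonincreasing, and $\Delta_{i_k}X_{v_k'}$ is nondecreasing by Lemma \ref{lem:budget}(1). Moreover, $G_k$ does not depend on the fixed bits and has mean $\prod_{l<k}(1-\pi_l)$. By Harris's inequality and \eqref{eq:mark}, the right side is at most
\[
\frac{4\beta_{v_k}}{f(s_{v_k})}\;\pi_k\prod_{l<k}(1-\pi_l).
\]
The numbers $\pi_k\prod_{l<k}(1-\pi_l)$ add up to at most $1$, which gives the first term of the claimed bound.

Finally, at least $d/2$ bits lie in none of the sets $S_{v_k}$, and $G_{N+1}$ does not depend on them. Lemma \ref{lem:bessel}(1), applied to these bits with the others fixed, gives
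\[
\big|\EE[\sign(\xi)Z\,G_{N+1}]\big|\le\frac{\EE G_{N+1}}{\sqrt d}\le\frac1{\sqrt d}\,e^{-\sum_k\pi_k}.
\]
By \eqref{eq:mark} this is at most the second term.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
We show that $\delta\le10^4/\omega$. We may assume that $\delta>0$. Since $\omega\le\sqrt2\,d$, Lemma \ref{lem:bessel}(2) lets us also assume that the root has a child $v_0$ with $s_{v_0}>3d/4$. Put
\[
\Lambda=\frac1{\delta\sqrt d},\qquad r=\big(40\ln(2\Lambda)\big)^2,\qquad\Gamma=3208\,\Lambda .
\]
Lemma \ref{lem:bessel}(1) gives $\Lambda\ge2$. Hence $4\le r\le3200\Lambda$ and $\ln\Gamma\ge4$.

\textbf{Step 1.} Call a node $v$ \emph{deficient} if $s_v\le d/r$ and $\beta_v<\delta f(s_v)/8$. We claim that the sets $S_v$ of the deficient nodes cover fewer than $d/4$ leaves. Suppose not. The maximal deficient nodes have disjoint sets of leaves, each of size at most $d/4$. So we can select some of them with total size between $d/4$ and $d/2$. For the selected nodes,
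\[
\sum\sqrt{s_v/d}\ge\sqrt r\sum s_v/d\ge\sqrt r/4 .
\]
Proposition \ref{prop:key} gives $\delta<\delta/2+d^{-1/2}e^{-\sqrt r/40}=\delta$, a contradiction.

\textbf{Step 2.} Let $n_v$ be the number of leaves in $S_v$ that are not covered by any deficient node. By Step 1, $n_{v_0}\ge d/2$. Consider the children $v$ of an inner node. At most $r$ of them have $s_v>d/r$, and for these $f(n_v)\le\sqrt d$. The deficient ones have $n_v=0$. All others satisfy $f(n_v)\le f(s_v)\le8\beta_v/\delta$. By Lemma \ref{lem:budget}(2), the sum over all children satisfies
\[
\sum_vf(n_v)\le r\sqrt d+8/\delta\le\Gamma\sqrt d .
\]
Since $s/f(s)$ is nondecreasing, a child $v$ with the largest $n_v$ satisfies
\begin{equation}
\label{eq:rec}
n_{v'}\le\Gamma\sqrt d\,\max\bigg\{1,\sqrt{\frac{n_v}{\ln(ed/n_v)}}\bigg\},
\end{equation}
provided that $n_{v'}>0$.

\textbf{Step 3.} Start at $v_0$. As long as $n_{v_j}>\Gamma\sqrt d$, let $v_{j+1}$ be a child of $v_j$ with the largest count. In each such step the maximum in \eqref{eq:rec} exceeds $1$, so $v_{j+1}$ is again an inner node. The process therefore stops at some $v_k$ with $k\le h-2$. The numbers $y_j=d/n_{v_j}\ge1$ satisfy
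\[
y_0\le2,\qquad y_{j+1}\ln(ey_{j+1})\le\Gamma^2y_j^2\quad(j<k),\qquad y_k\ge\sqrt d/\Gamma .
\]
Let $\kappa=\Gamma/\sqrt{\ln\Gamma}$. Then $y_{j+1}\le\kappa^2y_j^2$. Indeed, this follows from the middle inequality if $y_{j+1}\ge\Gamma$, and from $\Gamma\le\kappa^2$ otherwise. Thus $\kappa^2y_{j+1}\le(\kappa^2y_j)^2$, and
\[
\kappa\sqrt{d/\ln\Gamma}\le\kappa^2y_k\le(2\kappa^2)^{2^{h-2}}.
\]
Squaring and using $2^{h-1}\le2^h-2$, we get $d/\ln\Gamma\le(2\kappa)^{2^h-2}$.

If $\Gamma\le d$, this gives $\lambda\le2\kappa\le\Gamma$, so $\omega\le2\kappa\sqrt{2d\ln\Gamma}\le3\Gamma\sqrt d$. If $\Gamma>d$, the same bound follows from $\omega\le\sqrt2\,d$. In both cases $\omega\le9624/\delta$.
\end{proof}

\subsection{The lower bound}

By \eqref{eq:root}, we need a nest $Y$ whose value records the number of zeros of $\xi$ in steps that are as large as possible. A product of $n$ variables does this with steps of order $1/n$. To do better, we remove the predictable part of each partial product before passing it on.

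For $0<c<1$ define, in any number of variables,
\[
O_c(y_1,\ldots,y_m)=c\prod_{j=1}^m\min\Big\{\frac{y_j}c,1\Big\}+(1-c)\prod_{j=1}^m\frac{\max\{y_j-c,0\}}{1-c},
\]
and let $O_1$ be the product copula. The function $O_c$ is the copula that spreads mass $c$ uniformly over $[0,c]^m$ and mass $1-c$ uniformly over $[c,1]^m$. It is an ordinal sum of two product copulas, so it is the iterate of its associative bivariate version. We have
\begin{equation}
\label{eq:O}
O_c(y)\le c\prod_j\frac{y_j}c,\qquad\text{with equality if all }y_j\le c.
\end{equation}
This is clear if some $y_j\le c$, and otherwise it follows from $O_c(y)\le\min_jy_j$.

\begin{proposition}
\label{prop:counter}
Let $n,g,\mu$ be positive integers, let $\eta>0$, and put
\[
w=43\,\mu\sqrt{n\ln(e\mu)}+\frac n{4^{g-1}\mu^{2^g-2}}.
\]
There are a nest $Y$ of copulas $O_c$ in $n$ variables with depth at most $g$, an $n$-box, and a number $\sigma\in[0,w]$ with $\sigma-\frac n2\in\mathbb Z+\frac12$, such that
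\begin{equation}
\label{eq:counter}
Y(x_\xi)\le\exp\big(-\eta(T-\tfrac n2+\sigma)\big)\qquad\text{for all }\xi\in\{0,1\}^n,
\end{equation}
where $T$ is the number of zeros of $\xi$. For uniform $\xi$, equality holds with probability at least $1-\mu^{-8}/255$.
\end{proposition}

\begin{proof}
Let $r_i=4^i\mu^{2^{i+1}-2}$ for $i\ge0$. Then $r_0=1$. For $i\ge1$, the ratio $m_i=r_i/r_{i-1}$ is an integer not smaller than $4$, and
\begin{equation}
\label{eq:ri}
\frac{\sqrt{r_i}}{r_{i-1}}=\frac{4\mu}{2^i},\qquad\ln r_i\le2^{i+1}\ln(e\mu).
\end{equation}
Let $\ell$ be the largest integer with $\ell\le g-1$ and $r_\ell\le n$. For $0\le i\le\ell$, the \emph{blocks of level $i$} are the sets of integers in the intervals $((j-1)n/r_i,\,jn/r_i]$, $j=1,\ldots,r_i$. They are nonempty, and their sizes differ from $n/r_i$ by less than $1$. Each block of level $i-1$ is a union of $m_i$ blocks of level $i$. The blocks will be the nodes of the nest.

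Put $\sigma_\ell=n/(2r_\ell)$ and, for $i=\ell,\ldots,1$,
\begin{gather*}
t_i=3\sqrt{\frac{n\ln r_i}{r_i}},\qquad\tau_i=\min\{t_i,\sigma_i\},\\
c_i=e^{-\eta(\sigma_i-\tau_i)},\qquad\sigma_{i-1}=\sigma_i+(m_i-1)\tau_i .
\end{gather*}
The value of a block of level $\ell$ is the product of its variables. A block of level $i-1$ applies $O_{c_i}$ to the values of its $m_i$ sub-blocks. Let $Y$ be the value of the block of level $0$. Choose $\nu\in[0,1)$ so that $\sigma=\sigma_0+\nu$ satisfies $\sigma-\frac n2\in\mathbb Z+\frac12$, and take the box
\[
[e^{-\eta(1+\nu)},e^{-\eta\nu}]\times[e^{-\eta},1]^{n-1}.
\]

For a block $B$ of level $i$, let $T_B$ be the number of zeros of $\xi$ in $B$, and put
\[
P_B=\exp\Big(-\eta\Big(T_B+\nu\mathbf 1_{\{1\in B\}}-\frac n{2r_i}+\sigma_i\Big)\Big).
\]
At level $\ell$ we have $X_B=P_B$. For $B$ of level $i-1$, the definition of $\sigma_{i-1}$ gives $P_B=c_i\prod_A(P_A/c_i)$, where $A$ runs over the sub-blocks of $B$. By \eqref{eq:O} and induction, $X_B\le P_B$ for all blocks. At level $0$ this is \eqref{eq:counter}.

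Let $E$ be the event that $T_A\ge n/(2r_i)-t_i$ for all $1\le i\le\ell$ and all blocks $A$ of level $i$. On $E$ every such block satisfies $X_A\le c_i$. Indeed, if $\tau_i=t_i$ then $P_A\le c_i$, and if $\tau_i=\sigma_i$ then $c_i=1$. So on $E$ equality holds in every step of the induction. A block of level $i$ has at most $2n/r_i$ elements, and $\EE T_A\ge n/(2r_i)-\frac12$. Since $t_i\ge3$, Hoeffding's inequality shows that it violates its condition with probability at most $\exp(-(t_i-\frac12)^2r_i/n)\le r_i^{-5}$. As $r_i\ge4^i\mu^2$ for $i\geq1$,
\[
1-\PP(E)\le\sum_{i\ge1}r_i^{-4}\le\mu^{-8}/255 .
\]

It remains to bound $\sigma\le1+\sigma_\ell+\sum_im_it_i$. By \eqref{eq:ri},
\[
\sum_{i=1}^\ell m_it_i\le12\mu\sqrt{2n\ln(e\mu)}\sum_{i\ge1}2^{-i/2}\le41\mu\sqrt{n\ln(e\mu)}.
\]
If $\ell=g-1$, then $\sigma_\ell$ is at most the second term of $w$. Otherwise $n<r_{\ell+1}$, and \eqref{eq:ri} gives $\sigma_\ell\le\sqrt{nr_{\ell+1}}/(2r_\ell)\le\mu\sqrt n$. In both cases $\sigma\le w$.
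\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
We apply Proposition \ref{prop:counter} with $n=d-2$, $g=h-1$, $\mu=\lceil\lambda\rceil$ and $\eta=1/w$. Since $\mu\le2\lambda$, the first term of $w$ is at most $122\,\omega$. For the second term, \eqref{def:omega} gives
\[
\mu^{2^{h-1}-2}\ge\frac1\lambda\sqrt{\frac d{\ln d}},\qquad\ln d\le2\ln\frac d{\ln d}\le2^{h+1}\ln(e\lambda).
\]
So the second term is at most $2^{(h+1)/2}4^{2-h}\omega\le3\omega$. Hence $w\le125\,\omega$.

Let $\zeta(0)=0$ and
\[
\zeta(y)=\frac\eta4\,y\sin\frac{\pi\ln y}\eta\qquad(0<y\le1).
\]
Then $\zeta(1)=0$ and $|\zeta'|\le\frac14\sqrt{\eta^2+\pi^2}<1$. Let $E$ be the event that equality holds in \eqref{eq:counter}. Since $\sigma-\frac n2\in\mathbb Z+\frac12$ and $\sign(\xi)=(-1)^T$, on $E$ we have $\sign(\xi)\zeta(Y)=\pm\frac\eta4Y$, with a sign that does not depend on $\xi$. If in addition $T\le n/2$, then $Y\ge e^{-1}$. Outside $E$ we use $|\zeta|\le\frac\eta4$. It follows that
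\[
\big|\EE[\sign(\xi)\zeta(Y)]\big|\ge\frac\eta4\Big(\frac1e\Big(\frac12-\frac1{255}\Big)-\frac1{255}\Big)\ge\frac\eta{24}.
\]
The two nests of Example \ref{ex:root} built from $Y$ and $\pm\zeta$ belong to $\cN_{d,h}$. By \eqref{eq:root}, they have box volumes of opposite signs and of absolute value at least $2^{d-2}\eta/24\ge2^d/(12000\,\omega)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For fixed $h$, the number $\ln(e\lambda)$ is of order $\ln d$. So (1) follows from $\alpha=\frac12+1/(2^h-2)$. The ratio $\omega/\sqrt d$ is bounded if and only if $\lambda$ is bounded, that is, if and only if $2^{-h}\ln d$ is bounded. This proves (3). For (2), take the nests from the last proof with $h=d$, and write each $O_c$ as an iterate of a bivariate copula. The matching upper bound for all quasi-copulas is Lemma \ref{lem:bessel}(1).
\end{proof}

\section{Separation of the depths in the uniform distance}
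\label{sec:distance}

A volume is an alternating sum of $2^d$ values, so two classes with different extreme volumes could still be uniformly close. Our second main result shows that this does not happen here. Recall that an Archimedean copula has the form $\psi\big(\sum_j\psi^{-1}(y_j)\big)$, and that a completely monotone generator $\psi$ gives a copula in every dimension \cite{Nel06}.

\begin{theorem}
\label{main-v2}
Fix $h\ge1$ and $\varepsilon>0$. For all sufficiently large $d$ there is a nest $Q\in\cN_{d,h+1}$ of Archimedean copulas with completely monotone generators such that
\[
\sup_{u\in[0,1]^d}|Q(u)-R(u)|\ge\frac12-\varepsilon
\]
for every $R$ in the convex hull of $\cS_{d,h}$.
\end{theorem}

For $h=1$ this says that two levels of Archimedean nesting, without a compatibility condition on the generators, can lead to distance at least $\frac12-\varepsilon$ from every copula.

\subsection{Steepness of a nest}

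We show that the depth limits how fast the mean value of a nest can change when the bits become biased. Let $\EE_p$ refer to independent bits with $\PP(\xi_i=1)=p$. In this subsection boxes may have sides with $a_i=b_i$, which does not affect \eqref{eq:contract} or Lemma \ref{lem:budget}. The numbers
\[
\gamma_h=\frac{2^{h-1}-1}{2^h-1}
\]
increase strictly with $h$.

\begin{proposition}
\label{prop:steep}
Let $d\ge3$, $h\ge1$ and $R\in\cS_{d,h}$. For every box and every $p\in[\frac14,\frac34]$,
\[
\frac{\partial}{\partial p}\,\EE_pR(x_\xi)\le121\,d^{\gamma_h}\ln d .
\]
\end{proposition}

\begin{proof}
We use the notation of Subsection \ref{subsec:upper} for the nest $R$. Put $A=121\ln d$ and $J_i(v)=\EE_p\Delta_iX_v\in[0,1]$.

Let $v$ be a node other than the root, let $(\alpha_i)_{i\in S_v}$ be a unit vector, and let $L=\sum_i\alpha_i(p-\xi_i)$. Then $|L|\le\sqrt d$, and $L>\sqrt{\ln d}$ has probability at most $d^{-2}$ by Hoeffding's inequality. Since $\Delta_iX_{v'}=-\Delta_iD_v$,
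\[
p(1-p)\sum_{i\in S_v}\alpha_iJ_i(v')=\EE_p[D_vL]\le\sqrt{\ln d}\;\EE_pD_v+d^{-3/2}.
\]
We maximize over $\alpha$ and sum over the children $v$ of a fixed node $v'$. By Lemma \ref{lem:budget}(2),
\begin{equation}
\label{eq:l2}
\sum_v\Big(\sum_{i\in S_v}J_i(v')^2\Big)^{1/2}\le\frac{16}3\big(\sqrt{\ln d}+d^{-1/2}\big)\le\sqrt A .
\end{equation}

Let $q_l=2-2^{1-l}$, so that $q_0=0$ and $q_{l+1}=1+q_l/2$. We claim that $\sum_{i\in S_v}J_i(v)^{q_l}\le A$ whenever the subtree of $v$ has depth at most $l$, with the convention $0^0=1$. This is clear for leaves. If it holds with $l$ for all children $v$ of $v'$, then \eqref{eq:contract}, the Cauchy--Schwarz inequality and \eqref{eq:l2} give
\[
\sum_{i\in S_{v'}}J_i(v')^{q_{l+1}}\le\sum_v\sum_{i\in S_v}J_i(v')J_i(v)^{q_l/2}
\le\sqrt A\sum_v\Big(\sum_{i\in S_v}J_i(v')^2\Big)^{1/2}\le A .
\]
This proves the claim by induction. The derivative in the statement equals $\sum_iJ_i(v)$ for the root $v$. By H\"older's inequality it is at most $d^{1-1/q_h}A^{1/q_h}\le A\,d^{\gamma_h}$.
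\end{proof}

\begin{proof}[Proof of Theorem \ref{main-v2}]
All limits refer to $d\to\infty$. Put
\begin{gather*}
\mu=\big\lceil d^{1/(2^{h+1}-1)}\big\rceil,\qquad m=\mu\lceil\ln d\rceil,\qquad n=\lfloor d/m\rfloor,\\
t=\sqrt{n\ln d},\qquad\eta=\frac1{\mu t\sqrt{\ln d}} .
\end{gather*}
Apply Proposition \ref{prop:counter} with $g=h$. Since $n\le d/\mu\le\mu^{2^{h+1}-2}$, the second term of $w$ is at most $\mu\sqrt n$, so $w=O(\mu t)$. Hence
\[
c:=e^{-\eta(\sigma+t)}\to1,\qquad m\eta t\ge\sqrt{\ln d}\to\infty .
\]
Take copies $Y_1,\ldots,Y_m$ of $Y$ on disjoint sets of variables, each with its own copy of the box. Let $T_1,\ldots,T_m$ be their numbers of zeros. Let $Q_0\in\cN_{d,h+1}$ be obtained by applying $O_c$ to $Y_1,\ldots,Y_m$ and to the remaining $d-mn$ variables. For these variables we take $a_i=b_i=1$, so that $Q_0(x_\xi)=O_c(Y_1,\ldots,Y_m)$.

First let $p=\frac12$. With probability at least $1-m(\mu^{-8}+d^{-2})\to1$, every copy satisfies \eqref{eq:counter} with equality and has $T_j\le\frac n2+t$. Then all $Y_j\ge c$, so $Q_0(x_\xi)\ge c$. Thus $\EE_{1/2}Q_0(x_\xi)\to1$.

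Next let $p=p_0:=\frac12-3t/n$, so that each $T_j$ has mean $\frac n2+3t$. With probability at least $1-md^{-2}\to1$, all $T_j\ge\frac n2+2t$. Then $Y_j\le ce^{-\eta t}$ by \eqref{eq:counter}, and $Q_0(x_\xi)\le e^{-m\eta t}$ by \eqref{eq:O}. Thus $\EE_{p_0}Q_0(x_\xi)\to0$.

The number $n$ is of order $d^{2\gamma_{h+1}}/\ln d$, so $\frac12-p_0=O(d^{-\gamma_{h+1}}\ln d)$. By Proposition \ref{prop:steep} and linearity,
\[
\EE_{1/2}R(x_\xi)-\EE_{p_0}R(x_\xi)=O\big(d^{\gamma_h-\gamma_{h+1}}\ln^2d\big)\to0,
\]
uniformly over the convex hull of $\cS_{d,h}$. The same difference for $Q_0$ tends to $1$. Therefore $2\sup|Q_0-R|\ge1-o(1)$, uniformly in $R$.

It remains to make the nodes Archimedean. The product copula $O_1$ already has the required form. For any $0<c<1$, consider the completely monotone generator $\psi(z)=ce^{-z}+(1-c)e^{-Mz}$. Its copula is
\[
c\prod_je^{-z_j}+(1-c)\prod_je^{-Mz_j},\qquad z_j=\psi^{-1}(y_j).
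\]
Let $M\to\infty$. If $0<y_j<c$, then $e^{-Mz_j}\to0$ and $e^{-z_j}\to y_j/c$. If $y_j>c$, then $e^{-z_j}\to1$ and $e^{-Mz_j}\to(y_j-c)/(1-c)$. So these copulas converge to $O_c$ on a dense set, and hence uniformly by (LC). For each $d$, we replace the nodes of $Q_0$ by such copulas with $M$ so large that the new nest $Q$ satisfies $\sup|Q-Q_0|\le\varepsilon/2$. This nest has the required properties for large $d$.
\end{proof}

\subsection{Concluding remarks}

Depth alone does not force large volumes; the branching of the tree matters too. Consider the serial nest $X_1=u_1$, $X_i=C_i(X_{i-1},u_i)$ for $i=2,\ldots,d$, with arbitrary bivariate quasi-copulas $C_i$. For the leaf $i\ge2$ we have $D_i=X_{i-1}-X_i$, so $\beta_2+\cdots+\beta_d\le1$. Also $\delta\le\frac12\EE\Delta_iX_i\le\beta_i$. Hence its volumes are at most $2^d/(d-1)$ in absolute value, although its depth is $d-1$. By Corollary \ref{cor}(2), other binary trees gain a factor of order $\sqrt d$.

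Three questions remain open. Theorem \ref{main} gives the order of the extreme volumes, but not their leading constants. We do not claim that the constant $\frac12$ in Theorem \ref{main-v2} is optimal. Finally, the lower bound in Theorem \ref{main} uses the oscillating copula $C_\zeta$ at the root. For nests of Archimedean copulas only, we therefore have the upper bound of that theorem, but we have not determined the exact order.

\end{document}
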